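\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Dealer Competition with Adverse Selection and Inventory Costs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the equilibrium theorem of Herdegen, Muhle-Karbe and Stebegg for identical dealers who quote price schedules to a privately informed client. Suppose the client's signal and inventory are independent with positive log-concave densities, and her expected hedging need given her type is unbounded in both directions. Then the dealers' first-order condition, a nonlinear ODE, has exactly one increasing solution. If adverse selection and the dealers' inventory costs are also large enough together, this solution yields the only symmetric Nash equilibrium. Written for the trade size as a function of the type, the ODE has a bounded right-hand side. Existence then follows from connectedness of the real line and uniqueness from one monotone quantity, while optimality reduces to a sign check.
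\end{abstract}

\section{Introduction}

A dealer who posts prices cannot choose who trades at them. Some orders come from clients who want to hedge, and others from clients who know more about the asset than the dealer does \citep{treynor}. Every order that is filled also leaves the dealer with a position that is costly to carry \citep{hostoll}. Quotes have to cover both costs, and competition limits what can be charged on top.

\citet{glosten} studied a monopolist who faces a client with both trading motives. \citet{bmr} considered several risk-neutral dealers and types in a compact interval, and described the equilibrium by a differential equation. \citet{bb} pointed out that a solution of such an equation need not be an equilibrium unless there is enough adverse selection; see also \citet{bmr13}. \citet*{hms}, henceforth HMS, added inventory costs for the dealers and allowed types on the whole real line, where the equation has no boundary condition.\footnote{All statement numbers and comparisons refer to the July 2021 arXiv version of HMS.} For log-concave primitives and under a growth condition, they show that it nevertheless has a unique increasing solution. Under a further condition on adverse selection and inventory costs, they show that this solution is the unique symmetric Nash equilibrium.

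This paper gives a much shorter proof of these two results (Theorems~\ref{thm:ode} and~\ref{thm:nash}), including everything that is needed about the client's problem. Beyond elementary analysis, it only uses the standard facts on log-concave densities stated in Appendix~\ref{app:lc}. The argument also gives slightly more. For log-concave primitives, the growth condition of HMS is replaced by a weaker one that is necessary as well as sufficient for an increasing solution of the ODE. The proof further covers the more general distributions for which HMS establish their equilibrium theorem in their appendix, and does not need the tail condition imposed there. One hypothesis of HMS is printed with a sign error. We use the sign that their proof uses; Example~\ref{ex:sign} shows that the theorem is false with the printed one.

The main simplification is a change of variables. HMS solve for the marginal price as a function of the trade size. That equation is singular on one of the two curves that enclose its solution, so they construct modified upper and lower solutions with tuned constants. These require uniform bounds on several derivatives, which enter again in a Gr\"onwall estimate for uniqueness. We solve for the trade size $q$ as a function of the type instead. The slope of $q$ is then bounded, and solutions cross the two unmodified curves only outwards. The initial values that leave through the upper and through the lower curve form disjoint open sets, so some solution does neither. If $d$ is the difference of two such solutions and $\ol F$ is the survival function of the type, then $d^2\ol F$ is nondecreasing and tends to zero, so $d=0$. In the remaining steps, a midpoint comparison shows that admissible schedules are strictly convex, and Fubini's theorem splits a dealer's payoff into the profits on single units. The derivative of each such profit in its price changes sign only at the candidate price.

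Several ingredients are borrowed. The use of the type as the independent variable, with the efficient and the monopolistic trade sizes as bounds, goes back to \citet{bmr}. Optimizing the price of each unit separately is the method of \citet{bb} and, in nonlinear pricing, of \citet{wilson}. The connectedness argument is the scalar case of the principle of \citet{wazewski}; the corridor between the two curves is an ``antifunnel'' in the language of \citet{hw}. From HMS we keep the idea that two solutions separate like a negative power of $\ol F$, the localized perturbations in Lemma~\ref{lem:foc}, the distinction between prices above, inside and below the spread, and the covariance argument in Appendix~\ref{app:lc}. Our contribution is to combine these so that the estimates and auxiliary calculus lemmas of HMS are no longer needed. We know of no other proof of their theorem.

Section~\ref{s:client} describes the client's response to given quotes. Section~\ref{s:dealers} treats the game between the dealers and states the main results. The proofs follow in the appendices.

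\section{The Client's Problem}\label{s:client}

The model is that of HMS, with $K\ge2$ dealers. A risky asset pays $V=S+\varepsilon$. The client knows her signal $S$ and her initial position $M$, of which the dealers know only the distributions. The variables $S$, $M$, $\varepsilon$ are independent, and $E[\varepsilon]=0$. Throughout, ``increasing'' means strictly increasing.

\begin{assumption}\label{ass:lc}
$S$ and $M$ have positive log-concave densities on $\RR$.
\end{assumption}

A \emph{price schedule} is a continuous function $P:\RR\to\RR$ with $P(0)=0$ that is $C^2$ on $\RR\setminus\{0\}$. Dealer $k$ charges $P_k(n)$ for $n$ shares. The client maximizes her expected profit less $\gamma_c/2$ times the square of her final position, where $\gamma_c>0$. Up to terms that she cannot influence, her objective is
\begin{equation}\label{eq:client}
y\sum_{k=1}^K n_k-\sum_{k=1}^K P_k(n_k)-\frac{\gamma_c}{2}\Big(\sum_{k=1}^K n_k\Big)^2,
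\end{equation}
where $y$ is the value of her \emph{type} $Y=S-\gamma_cM$. We write $f$ and $F$ for the density and the distribution function of $Y$, and $\ol F=1-F$.

\begin{definition}
A price schedule $P$ is \emph{admissible} if \eqref{eq:client} with $P_1=\dots=P_K=P$ has a unique maximizer for every $y\in\RR$. Admissible schedules $P_1,\dots,P_K$ are \emph{compatible} if \eqref{eq:client} has a maximizer for some $y\in\RR$.
\end{definition}

For strictly convex $P$, let $I_P$ be the open interval with endpoints $P'(\pm\infty)$. For $z\in I_P$, let $x_P(z)$ be the unique $n$ with $P'(n-)\le z\le P'(n+)$, that is, the quantity supplied at the marginal price $z$. Set $x_P=-\infty$ to the left of $I_P$ and $x_P=+\infty$ to the right. Then $x_P:\RR\to[-\infty,\infty]$ is continuous and nondecreasing.

\begin{lemma}\label{lem:client}
\begin{enumerate}
\item[(a)] A price schedule is admissible if and only if it is strictly convex.
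\item[(b)] Admissible $P_1,\dots,P_K$ are compatible if and only if $I=\bigcap_kI_{P_k}$ is nonempty. In that case, every type $y$ has a unique optimal trade $n_k(y)=x_{P_k}(z(y))$, $k=1,\dots,K$, where $z(y)\in I$ is determined by
\begin{equation}\label{eq:clear}
y=z(y)+\gamma_c\sum_{k=1}^K x_{P_k}(z(y)).
\end{equation}
The functions $z$ and $n_k$ are nondecreasing and Lipschitz.
\end{enumerate}
\end{lemma}

\section{The Dealers' Problem}\label{s:dealers}

\subsection{Profits on Single Units}

The dealers' problem involves the functions
\[
g(y)=E[V\,|\,Y=y],\qquad G(y)=y-g(y),\qquad h_+=\ol F/f,\qquad h_-=-F/f .
\]
Here $G(y)=E[-\gamma_cM\,|\,Y=y]$ is the client's expected hedging need.

\begin{proposition}\label{prop:g}
Under Assumption~\ref{ass:lc}, $E[Y^2]<\infty$, the functions $f>0$ and $g$ are $C^1$, and we have $0<g'<1$ and $h_\pm'\le0$.
\end{proposition}

Suppose dealers $2,\dots,K$ quote an admissible schedule $P$, and dealer 1 quotes an admissible $P_1$ such that $P_1,P,\dots,P$ are compatible. With inventory costs $\gamma_d\ge0$, the payoff of dealer 1 is
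\[
J^P(P_1)=E\Big[P_1(n_1(Y))-g(Y)\,n_1(Y)-\frac{\gamma_d}{2}n_1(Y)^2\Big].
\]
We call $P$ a \emph{symmetric Nash equilibrium} if $J^P(P_1)\le J^P(P)$ for all such $P_1$.

The other dealers matter only through the function
\[
T(z)=z+(K-1)\gamma_c\,x_P(z).
\]
If dealer 1 offers the $n$-th unit at the price $z$, it is bought by the types above $T(z)+\gamma_cn$. The expected profit on this unit, and its counterpart for $n<0$, are
\begin{align*}
\Pi_+(n,z)&=\int_{T(z)+\gamma_cn}^\infty\big(z-\gamma_dn-g(y)\big)f(y)\dd y,\\
\Pi_-(n,z)&=\int_{-\infty}^{T(z)+\gamma_cn}\big(\gamma_dn+g(y)-z\big)f(y)\dd y .
\end{align*}

\begin{lemma}\label{lem:payoff}
Under Assumption~\ref{ass:lc}, $J^P(P_1)$ is finite and
\[
J^P(P_1)=\int_0^\infty\Pi_+(n,P_1'(n))\dd n+\int_{-\infty}^0\Pi_-(n,P_1'(n))\dd n .
\]
\end{lemma}

\subsection{Symmetric Equilibrium}

If all dealers quote the marginal prices $p=P'$, then the type who trades $n\neq0$ with each of them, and the markup on her last unit, are
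\begin{equation}\label{eq:ym}
y=p(n)+K\gamma_cn,\qquad m=p(n)-\gamma_dn-g(y).
\end{equation}
In this notation, the ODE (3.8) of HMS reads
\begin{equation}\label{eq:ode}
p'(n)=\frac{(K-1)\gamma_c\,m}{h_\pm(y)-m}\qquad\text{for }\pm n>0 .
\end{equation}
A \emph{solution} is a $C^1$ function on $\RR\setminus\{0\}$ that satisfies \eqref{eq:ode} with nonvanishing denominators.

\begin{lemma}\label{lem:foc}
Under Assumption~\ref{ass:lc}, the marginal prices of every symmetric Nash equilibrium are an increasing solution of \eqref{eq:ode}.
\end{lemma}

HMS assume that $\limsup_{y\to\pm\infty}g'(y)<1$. This implies the following condition.

\begin{assumption}\label{ass:growth}
$G(y)\to\pm\infty$ as $y\to\pm\infty$.
\end{assumption}

\begin{theorem}\label{thm:ode}
Let Assumption~\ref{ass:lc} hold. Then \eqref{eq:ode} has an increasing solution $p_*$ if and only if Assumption~\ref{ass:growth} holds. In that case it has only one, $p_*'>0$, and the bid $a=p_*(0-)$ is strictly below the ask $b=p_*(0+)$.
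\end{theorem}

The last hypothesis asks that adverse selection, measured by $g'$, and the dealers' inventory costs are large enough together.

\begin{assumption}\label{ass:as}
We have $-h_-'-g'\le\gamma_d/\gamma_c$ on $(-\infty,a]$ and $-h_+'-g'\le\gamma_d/\gamma_c$ on $[b,\infty)$.
\end{assumption}

\begin{theorem}\label{thm:nash}
Under Assumptions~\ref{ass:lc}, \ref{ass:growth} and \ref{ass:as}, the schedule $P_*(n)=\int_0^np_*(u)\dd u$ is a symmetric Nash equilibrium, and there is no other.
\end{theorem}

Theorems~\ref{thm:ode} and~\ref{thm:nash} contain Theorems 3.8 and 3.11 of HMS. Assumption~\ref{ass:as} is their Assumption~3.10, except that its second inequality is printed there with $(\ol F/f)'$ in place of $(-\ol F/f)'$. The latter appears in their analogous condition (3.6) and is what their proof uses. The printed inequality holds automatically by Proposition~\ref{prop:g}, and it does not suffice:

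\begin{example}\label{ex:sign}
Let $\gamma_c=1$ and $\gamma_d=0$, and let $S$ and $M$ both be normal with mean $-L$ and variance $1/2$. For large $L$, all hypotheses of Theorem 3.11 of HMS hold as printed, but there is no symmetric Nash equilibrium.
\end{example}

\appendix

\section{Proofs for Section~\ref{s:client}}

\begin{proof}[Proof of Lemma~\ref{lem:client}]
Let $P$ be admissible. By symmetry, the optimal trade is $(n(y),\dots,n(y))$, where $n(y)$ is the unique maximizer of $yn-P(n)-K\gamma_cn^2/2$. Adding the optimality inequalities of two types shows that $n(\cdot)$ is nondecreasing. Its one-sided limits at $y$ are maximizers for $y$ as well, so it is continuous. If it had a finite limit $\bar n$ at $+\infty$, then $\bar n+1$ would be better than $n(y)$ for large $y$; likewise at $-\infty$. Hence $n(\cdot)$ maps onto $\RR$. Given $u\ne v$, choose $y$ with $n(y)=(u+v)/2$. Replacing two of the $K$ trades by $u$ and $v$ preserves their sum and is strictly worse, so $P(u)+P(v)>2P((u+v)/2)$. Being continuous, $P$ is strictly convex.

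Now let $P_1,\dots,P_K$ be strictly convex. Then \eqref{eq:client} is concave, so a trade is optimal if and only if $z=y-\gamma_c\sum_jn_j$ lies in $[P_k'(n_k-),P_k'(n_k+)]$ for all $k$. This says that $z\in I$, $n_k=x_{P_k}(z)$, and \eqref{eq:clear} holds. If $I$ is empty, no type has an optimal trade. Otherwise, $z\mapsto z+\gamma_c\sum_kx_{P_k}(z)$ is continuous and increasing on $I$. It maps $I$ onto $\RR$, because some $x_{P_k}$ diverges at each end of $I$. So every type has exactly one optimal trade. The functions $z$ and $\gamma_cn_k$ are nondecreasing and add up to the identity, hence they are Lipschitz. This proves (b) and, taking all schedules equal, the rest of (a).
\end{proof}

\section{Proofs for Section~\ref{s:dealers}}

Set $\psi_\pm=G-h_\pm$, so that $\psi_+<G<\psi_-$. Instead of Assumptions~\ref{ass:lc} and~\ref{ass:growth}, we only use the following consequences.

\begin{assumption}\label{ass:weak}
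\begin{enumerate}
\item[(i)] $f>0$ and $g$ are $C^1$, $E[Y^2]<\infty$, and $-\gamma_d/(K\gamma_c)<g'<1$.
\item[(ii)] $\psi_+'>0$ on $\{\psi_+>0\}$ and $\psi_-'>0$ on $\{\psi_-<0\}$, and $\psi_\pm(y)\to\pm\infty$ as $y\to\pm\infty$.
\end{enumerate}
\end{assumption}

By Proposition~\ref{prop:g}, which is proved in Appendix~\ref{app:lc}, Assumption~\ref{ass:lc} gives (i) and $\psi_\pm'>0$ on $\RR$. It also makes $h_\pm$ bounded near $\pm\infty$, so Assumption~\ref{ass:growth} gives the limits in (ii).\footnote{Assumption~\ref{ass:weak} also follows from Assumptions B.2 and B.4 in the appendix of HMS. These include (i), and provide $\delta>0$ and a point $y_+$ with $\psi_+\le0$ up to $y_+$ and $\psi_+'\ge\delta$ beyond it, and symmetrically for $\psi_-$. Their tail condition, Assumption B.5, is not needed.} Lemmas~\ref{lem:payoff} and~\ref{lem:foc} need only (i).

Replacing $f(y)$, $g(y)$, $P(n)$ by $f(-y)$, $-g(-y)$, $P(-n)$ preserves the assumptions and exchanges the two sides of the market. We therefore argue for $n>0$ and write $h$, $\psi$, $\Pi$ for $h_+$, $\psi_+$, $\Pi_+$.

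\subsection{Proofs of Lemmas~\ref{lem:payoff} and~\ref{lem:foc}}

\begin{proof}[Proof of Lemma~\ref{lem:payoff}]
We have
\[
J^P(P_1)=E\int_0^{n_1(Y)}\big(P_1'(n)-\gamma_dn-g(Y)\big)\dd n .
\]
In the inner integral, $P_1'(n)$ lies between $P_1'(0\pm)$ and $z(Y)$. As $z$, $n_1$ and $g$ are Lipschitz, the integrand and the length of the interval are both $O(1+|Y|)$. Since $E[Y^2]<\infty$, the payoff is finite and Fubini's theorem applies. It remains to identify the types who trade a unit $n\ne0$. By strict convexity, $n_1(y)-n$ and $z(y)-P_1'(n)$ have the same sign. As $y=T(z(y))+\gamma_cn_1(y)$ by \eqref{eq:clear} and $T$ is nondecreasing, this is also the sign of $y-T(P_1'(n))-\gamma_cn$.
\end{proof}

Wherever $T$ is finite and differentiable, $\partial_z\Pi(n,z)=f(y)D(n,z)$ with
\begin{equation}\label{eq:D}
D(n,z)=h(y)-T'(z)\big(z-\gamma_dn-g(y)\big),\qquad y=T(z)+\gamma_cn .
\end{equation}
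If $p=P'$ and $p'(n)>0$, then $T'(p(n))=1+(K-1)\gamma_c/p'(n)$. With $y$ and $m$ from \eqref{eq:ym}, this gives
\begin{equation}\label{eq:Dp}
p'(n)\,D(n,p(n))=(h(y)-m)\,p'(n)-(K-1)\gamma_c\,m .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
Let $P$ be a symmetric equilibrium. By Lemma~\ref{lem:client}, $p=P'$ is increasing, so the open set $O=\{n>0:p'(n)>0\}$ is dense in $(0,\infty)$. Let $\kappa$ be $C^1$ with compact support in $O$. For small $|\epsilon|$, the function $p+\epsilon\kappa$ is increasing and has the same limits as $p$, so it defines an admissible and compatible deviation. Since $T$ is $C^1$ on the open set $p(O)$, we can differentiate the payoff in Lemma~\ref{lem:payoff} at $\epsilon=0$ and obtain $\int\kappa(n)\,\partial_z\Pi(n,p(n))\dd n=0$. Thus the right-hand side of \eqref{eq:Dp} vanishes on $O$ and, by continuity, on $(0,\infty)$. This is \eqref{eq:ode}, because $h(y)=m$ would force $m=0$, whereas $h>0$.
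\end{proof}

\subsection{Proof of Theorem~\ref{thm:ode}}

\paragraph{Change of variables.}
Let $p$ be an increasing solution of \eqref{eq:ode} and $b=p(0+)$. Then $n\mapsto p(n)+K\gamma_cn$ has a $C^1$ inverse $q:(b,\infty)\to(0,\infty)$ with $q'=1/(p'+K\gamma_c)$. Set $\lambda=K\gamma_c+\gamma_d$. The markup of type $y$ is $m=G(y)-\lambda q(y)$. With $r=m/h(y)$, the ODE reads $p'=(K-1)\gamma_c\,r/(1-r)$. As $p'\ge0$, we obtain $0\le r<1$ and
\begin{equation}\label{eq:q}
\gamma_c\,q'(y)=\phi\Big(\frac{G(y)-\lambda q(y)}{h(y)}\Big),\qquad\text{where }\phi(r)=\frac{1-r}{K-r}\ \text{ for }r\in[0,1].
\end{equation}
In particular, $G(y)\ge\lambda q(y)\to\infty$ as $y\to\infty$. This and its reflection show that Assumption~\ref{ass:growth} is necessary.

\paragraph{Uniqueness.}
Let $q_1,q_2$ come from two increasing solutions with asks $b_1\le b_2$, and put $d=q_1-q_2$ on $(b_2,\infty)$. Since $\phi'\le-(K-1)/K^2$ on $[0,1]$, $\lambda\ge K\gamma_c$ and $K\ge2$,
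\[
d\,d'\ \ge\ \frac{(K-1)\lambda}{K^2\gamma_c}\,\frac{d^2}{h}\ \ge\ \frac{d^2}{2h}.
\]
As $\ol F{}'=-\ol F/h$, the function $d^2\ol F$ is therefore nondecreasing. It tends to zero at $+\infty$, because $d'$ is bounded and $E[Y^2]<\infty$ implies $y^2\ol F(y)\to0$. Hence $d=0$. Letting $y\downarrow b_2$ gives $b_1=b_2$, so the two solutions agree.

\paragraph{Existence.}
Extend $\phi$ by $1/K$ for $r<0$ and by $0$ for $r>1$. Then $\phi$ is bounded and Lipschitz, so the solutions of \eqref{eq:q} exist on $\RR$ and depend continuously on their value at a point $y_0$. Choose $y_0$ with $\psi(y_0)>0$. By Assumption~\ref{ass:weak}, $\psi$ stays positive once it is positive, and every solution satisfies
\begin{align*}
(\lambda q-G)'&=\gamma_d/(K\gamma_c)+g'>0&&\text{wherever }\lambda q\ge G,\\
(\psi-\lambda q)'&=\psi'>0&&\text{wherever }\lambda q\le\psi\text{ and }\psi>0 .
\end{align*}
Call a solution \emph{high} if $\lambda q\ge G$ at some point, and \emph{low} if $\lambda q\le\psi$ at some point with $\psi>0$. By the display, the respective inequality is strict at all later points. So the values $q(y_0)$ of the high solutions and of the low solutions form two open sets, which are disjoint because $\psi<G$. They contain $G(y_0)/\lambda$ and $\psi(y_0)/\lambda$, respectively. Since $\RR$ is connected, some solution $q$ is neither high nor low:
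\[
\lambda q<G\ \text{ on }\RR,\qquad\lambda q>\psi\ \text{ on }\{\psi>0\}.
\]
As $\psi(+\infty)=+\infty$ and $G(-\infty)=-\infty$, we have $q(\pm\infty)=\pm\infty$. Let $b$ be the largest zero of $q$. Then
\begin{equation}\label{eq:b}
\psi(b)\le0<G(b).
\end{equation}
On $(b,\infty)$ we have $q>0$ and hence $\psi<\lambda q<G$. That is, $0<r<1$, and so $0<q'<1/(K\gamma_c)$. Reversing the change of variables, $p_*(n)=q^{-1}(n)-K\gamma_cn$ solves \eqref{eq:ode} on $(0,\infty)$, with $p_*'>0$, $m>0$ and $p_*(0+)=b$.

Reflection gives a solution on $(-\infty,0)$ with $p_*'>0$, $m<0$ and $G(a)<0$, where $a=p_*(0-)$. Since $G$ is increasing, \eqref{eq:b} yields $a<b$. Thus $p_*$ is increasing on $\RR\setminus\{0\}$. \qed

\subsection{Proof of Theorem~\ref{thm:nash}}

By Lemma~\ref{lem:foc} and Theorem~\ref{thm:ode}, $P=P_*$ is the only candidate. It is strictly convex and hence admissible. By Lemma~\ref{lem:payoff} and reflection, it suffices to show that $p_*(n)$ maximizes $\Pi(n,\cdot)$ for each $n>0$.

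The function $\Pi(n,\cdot)$ is continuous on $\RR$. It has slope one to the left of $I_P$ and vanishes to the right of $I_P$. On $I_P\setminus\{a,b\}$, the function $T$ is $C^1$ with $T'\ge1$, so $\partial_z\Pi$ has the sign of $D$ from \eqref{eq:D}. It remains to check on this set that $D(n,z)\ge0$ for $z<p_*(n)$ and $D(n,z)\le0$ for $z>p_*(n)$. Note that $\gamma_d+\gamma_cg'\ge0$ by Assumption~\ref{ass:weak}(i).

\medskip
\noindent\textbf{Above the ask: $z>b$.} For $\nu\ge0$ we have $y=T(z)+\gamma_c\nu>b$, so Assumption~\ref{ass:as} gives
\begin{equation}\label{eq:cross}
\partial_\nu D(\nu,z)=\gamma_ch'(y)+T'(z)\big(\gamma_d+\gamma_cg'(y)\big)\ \ge\ \gamma_ch'(y)+\gamma_d+\gamma_cg'(y)\ \ge\ 0 .
\end{equation}
Moreover, $D(x_P(z),z)=0$ by \eqref{eq:ode} and \eqref{eq:Dp}. Hence $D(n,z)\ge0$ if $x_P(z)<n$, that is, if $z<p_*(n)$, and $D(n,z)\le0$ if $z>p_*(n)$.

\medskip
\noindent\textbf{Inside the spread: $a<z<b$.} Here $T(z)=z$, so $D(n,z)=(\gamma_c+\gamma_d)n-\psi(z+\gamma_cn)$. Assumption~\ref{ass:as} says that $\psi'\le1+\gamma_d/\gamma_c$ on $[b,\infty)$. Together with \eqref{eq:b}, this gives $\psi(b+\gamma_cn)\le(\gamma_c+\gamma_d)n$. As $\max(\psi,0)$ is nondecreasing, $D(n,z)\ge0$.

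\medskip
\noindent\textbf{Below the bid: $z<a$.} The function $\nu\mapsto z-\gamma_d\nu-g(T(z)+\gamma_c\nu)$ is nonincreasing. At $\nu=x_P(z)<0$ it equals the markup $m$ of $p_*$, which is negative. So it is negative at $\nu=n$, and $D(n,z)>0$. \qed

\subsection{Proof of Example~\ref{ex:sign}}

Nothing else in the paper depends on this example. The type $Y$ is standard normal and $g(y)=y/2-L$, so Assumption~\ref{ass:lc} and the growth condition of HMS hold. Take $L>3/2+h(-3)$. Then $\psi(-3)>0$, so $a<b<-3$ by \eqref{eq:b}. For $y\le-1$, the Mills ratio bound $F/f\ge|y|/(1+y^2)$ gives $(F/f)'=1+yF/f\le1/2=g'$. Thus the first inequality in Assumption~\ref{ass:as} holds, and the printed form of the second holds automatically.

Suppose there is a symmetric equilibrium, which must be $P_*$. Then $\partial_\nu D\ge0$ at every point $(n,p_*(n))$ with $n>0$. Otherwise $\partial_\nu D<0$ near such a point. As $D(x_P(z),z)=0$, we would have $D(\nu,z)>0$ for all nearby $(\nu,z)$ with $z>p_*(\nu)$, and adding a small nonnegative bump to $p_*$ would be profitable.

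Now $T'(p_*(n))=h/m$ and $h'=yh-1$. The identity in \eqref{eq:cross} therefore gives $yh+h/(2m)>0$ for all types $y>b$. On $[-3,-2]$, this means $m<1/(2|y|)\le1/4$. As $h>1$ there, we have $r<1/4$, and \eqref{eq:q} yields
\[
\frac{\mathrm dm}{\mathrm dy}=\frac12-K\phi(r)\le r-\frac12<-\frac14 .
\]
So the markup at $y=-2$ is less than $1/6-1/4$, which contradicts $m>0$. \qed

\section{Log-Concave Distributions}\label{app:lc}

We use the following standard facts; see \citet{an} and \citet{sw}. A log-concave density on $\RR$ is unimodal and bounded by $Ce^{-c|x|}$ for some $C,c>0$. Its distribution function and its survival function are log-concave. The convolution of two log-concave densities is log-concave.

Proposition~\ref{prop:g} is essentially a strict form of the theorem of \citet{efron}. The proof condenses the one in HMS.

\begin{proof}[Proof of Proposition~\ref{prop:g}]
Let $f_S$ and $f_N$ be the densities of $S$ and $N=-\gamma_cM$. Then $f=f_S*f_N$ is positive and log-concave. Hence $E[Y^2]<\infty$, and $h_\pm$ are nonincreasing. We also have $gf=u*f_N$, where $u(s)=sf_S(s)$. Since $f_N$ is locally Lipschitz, unimodal and bounded, $f_N'$ is integrable. Since $f_S$ and $u$ are bounded and continuous, $f$ and $gf$ are $C^1$ with derivatives $f_S*f_N'$ and $u*f_N'$.

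Let $\rho$ be the right derivative of $\log f_N$. It is nonincreasing and takes both signs. Fix $y$, and let $S_1,S_2$ be independent with the positive density $s\mapsto f_S(s)f_N(y-s)/f(y)$. The quotient rule gives
\[
g'(y)=\operatorname{Cov}\big(S_1,\rho(y-S_1)\big)=\tfrac12E\big[(S_1-S_2)\big(\rho(y-S_1)-\rho(y-S_2)\big)\big]>0 .
\]
Exchanging $S$ and $N$ shows that $G'=1-g'>0$ as well.
\end{proof}

\end{document}
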